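# Minimax Optimal Level Set Estimation with Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how accurately a level set of a regression function can be recovered when the noise may be faint, heavy-tailed, or of unknown kind. Willett and Nowak assumed bounded observations, stated the rate $(\log n/n)^{\kappa/(2\kappa+d-2)}$ for box-counting boundaries, and left the role of the noise open. We weaken their boundary condition, allow any noise class defined by convex moment constraints, and find the minimax risk up to constants that do not depend on the noise class. One tree-based estimator attains this risk without knowing the noise class or $\kappa$. The rate is polynomially faster for faint noise, and it has a phase transition at $d/(d-1)$ moments. We also construct a single function estimate whose level sets satisfy these bounds at every level, up to an explicit remainder, and we obtain faster optimal rates for noise with known sharp endpoints. Finally, we show that the bound stated by Willett and Nowak fails for their estimator when $d=2$.

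## I. Level Sets and Noise

Given $n$ noisy values of a function $f$ on $[0,1]^d$, we wish to recover $S^*=\{x:f(x)\ge\gamma\}$. The noise differs greatly between applications.

- **Terrain mapping:** Elevation errors may be tiny compared with the range of the elevations.
- **Rainfall and insurance:** Rare, very large observations may make the variance infinite.
- **Digital imaging:** Quantization error is nearly uniform, so its density ends abruptly.

Willett and Nowak [1] describe the noise only by a known bound on the observations. Their main rate theorem [1, Thm. 6] states that, for $d\ge2$, a penalized dyadic tree has expected excess risk

$$O\big((\log n/n)^{\kappa/(2\kappa+d-2)}\big),\tag{1}$$

where $\kappa$ describes $f$ near $\partial S^*$. They name the use of noise information, such as the variance, as a direction for further work.

This paper gives the dependence of the minimax risk on the noise. The proposed estimator

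- needs only integrable noise, whose law may vary with position,
- attains the minimax risk with no logarithmic loss on an enlargement of the class in [1],
- adapts to $\kappa$ and to the size and tails of the noise, and
- can be computed in $O(n\log n)$ operations.

For example, when $d\ge3$ and the noise variance is at most $\sigma^2\le n$, the minimax risk has order

$$(\sigma^2/n)^{\kappa/(2\kappa+d-2)}+n^{-\kappa/(\kappa+d-1)}.$$

### A. Paper structure

Section II defines the model and a modulus that summarizes a noise class. Section III constructs the estimator and gives an oracle inequality. Section IV contains the main theorem and examines (1) in the plane. Section V treats all levels at once, and noise with sharp endpoints. Computation is discussed in Section VI and open questions in Section VII. The proofs are in Section VIII.

### B. Relationship to existing work

The closest work is [1], which builds on the classification trees and lower bounds of Scott and Nowak [2]. Later analyses of tree classifiers [3], [4], [5] use other margin and smoothness conditions. Rates without logarithms are known for related set estimation problems with binary or Gaussian responses [6], [7]. Han and Wellner [8] study the interplay of moments and entropy for least squares regression. To our knowledge, the dependence of the minimax risk in the model of [1] on the size and tails of the noise has not been determined before.

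Our tools come from sequential prediction. Recursive mixing over tree prunings is due to Helmbold and Schapire [9], following context tree weighting. A separate learner at each node is used in [10], [11], and our node rule is a variant of AdaHedge [12]. Averaging the forecasts is the online-to-batch conversion [13]. Liu [14] observed that an adaptive regret bound yields guarantees in expectation under heavy tails; see also [15]. Here these ideas are combined with a bound that separates the signal from the noise at every node.

The treatment of all levels uses the two-player approach to omniprediction [16], [17], with second-order weights as in [18]. The guarantees in [16], [17] concern binary responses and have an error of order at least $n^{-1/2}$. Ours allows unbounded responses and preserves faster rates level by level.

## II. Regression Model and Noise Classes

Let $d\ge2$ and $n\ge2$. We observe i.i.d. copies $(X_t,Y_t)$, $t\le n$, of a pair satisfying

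$$Y=f(X)+\xi,\qquad |f|\le1,\qquad \mathbb E|\xi|<\infty,\qquad \mathbb E[\xi\mid X]=0.$$

The level $\gamma$ lies in $[-1,1]$. We write $\mathbb P_X$ for the law of $X$ and $\lambda$ for Lebesgue measure.

### A. Error metric and boundary classes

We use the excess risk of [1], with their amplitude $A$ scaled to one:

$$\mathcal E(S)=\mathcal E_\gamma(S)=\int_{S\Delta S^*}|f-\gamma|\,d\mathbb P_X .$$

Call a cube *split* if it meets both $S^*$ and its complement in positive Lebesgue measure. Fix $1\le\kappa<\infty$, $c_0,c_1\ge1$ and $c_2>0$. We assume that

1. $\mathbb P_X\le c_0\lambda$;
2. for each $j\ge0$, at most $c_12^{j(d-1)}$ dyadic cubes of side $2^{-j}$ are split;
3. for each $j\ge0$, some union of dyadic cubes of side $2^{-j}$ has excess risk at most $c_22^{-\kappa j}$.

The class in [1] has a stronger second condition: for every integer $m$, the boundary $\partial S^*$ meets at most $c_1m^{d-1}$ cells of the grid of side $1/m$. As in [2], we read its tree family $\mathcal T_M$ as the labelled dyadic trees whose cells have all sides at least $1/M$. We identify a tree with the union of its leaves labelled one.

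### B. The noise modulus

A *noise class* $\mathcal N$ consists of all mean-zero laws $\nu$ such that $\int\phi(|w|)\,d\nu(w)\le1$ for every $\phi$ in a given family. The functions $\phi:[0,\infty)\to[0,\infty]$ are convex and nondecreasing, vanish at zero, and are not all identically zero. Bounded noise, sub-Gaussian noise and bounds on any moment of order $p\ge1$ are examples.

Let $\mathcal D(\kappa,\mathcal N)$ contain the distributions that satisfy conditions 1–3 and whose conditional noise laws lie in $\mathcal N$. Let $\mathcal D_{\rm BOX}(\kappa,\mathcal N)$ be the subclass satisfying the stronger second condition. The model of [1] is covered by $|\xi|\le2$.

Put $h_B(z)=\min\{z^2/B,|z|\}$ for $B>0$, and $h_0(z)=|z|$. Define

$$H(B)=\sup_{\nu\in\mathcal N}\int h_B\,d\nu,\qquad \omega(\epsilon)=\inf_{B\ge1}\{B\epsilon+H(B)\}.$$

The modulus $\omega$ is finite and nondecreasing, and $\omega(\epsilon)\ge\epsilon$. It measures the loss incurred in deciding the sign of a mean from about $1/\epsilon$ observations.

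The symbols $\preceq$, $\succeq$ and $\asymp$ hide constants that depend only on $d,\kappa,c_0,c_1,c_2$, unless stated otherwise.

## III. Estimation via Trees of Experts

Let $M$ be the least power of two with $M\ge n^{1/d}$, and put $Z_t=Y_t-\gamma$. The observations are processed in order. Before observation $t$, each dyadic rectangle $Q$ with sides at least $1/M$ holds a forecast $u_{t,Q}:Q\to[0,1]$.

The forecasts are defined recursively, starting from the smallest rectangles. Each $Q$ has at most $d+2$ *experts* $e_{t,Q,k}$. Two are the constants $0$ and $1$. For each direction in which $Q$ can be halved, another expert returns $u_{t,Q'}(x)$, where $Q'$ is the half containing $x$.

The rectangle stores scores $G_{Q,k}$ and a temperature $\tau_Q$, all initially zero. Its forecast is

$$u_{t,Q}=\sum_kw_k\,e_{t,Q,k},\qquad w_k\propto\exp(G_{Q,k}/\tau_Q).$$

When $\tau_Q=0$, the weights are uniform on the largest scores. Once all forecasts have been computed, each $Q\ni X_t$ makes the updates

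$$G_{Q,k}\leftarrow G_{Q,k}+Z_te_{t,Q,k}(X_t),\qquad 
\tau_Q\leftarrow\tau_Q+h_{\tau_Q}(Z_t)\,\big|u_{t,Q}(X_t)-\mathbb I_{\{Z_t>0\}}\big|.$$

Writing $u_t$ for the forecast of $[0,1]^d$, we define

$$\widehat S_n=\Big\{x:\frac1n\sum_{t=1}^nu_t(x)\ge\frac12\Big\}.\tag{2}$$

The following deterministic lemma takes the place of the concentration inequality in [1]. In it, and from now on, $\tau_Q$ denotes the final temperature and $\ell=1+\log(d+2)$.

**Lemma 1** *For every data sequence, rectangle $Q$, expert $k$ and $B>0$,*

$$\sum_{t:X_t\in Q}Z_t\,(e_{t,Q,k}-u_{t,Q})(X_t)\le\ell\tau_Q,\qquad
\tau_Q\le2B+\sum_{t:X_t\in Q}h_B(Z_t)\big|u_{t,Q}(X_t)-\mathbb I_{\{Z_t>0\}}\big|.$$

The algorithm does not use $B$, so the analysis may choose it separately at each node. For a tree $T$ with $N_i$ nodes at depth $i$, define

$$\sigma_Q=\inf_{B>0}\Big\{\frac Bn+\mathbb E\big[h_B(\xi)\mathbb I_{\{X\in Q\}}\big]\Big\},\qquad
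\Psi_n(T)=\sum_{Q\in T}\sigma_Q+\frac1n\Big(\sum_i\sqrt{N_i}\Big)^2.$$

The first sum runs over all nodes of $T$.

**Theorem 2** *Without assuming conditions 1–3,*

$$\mathbb E\,\mathcal E(\widehat S_n)\le\min_{T\in\mathcal T_M}\big\{4\,\mathcal E(T)+72\,\ell^2\,\Psi_n(T)\big\}.$$

The quantity $\sigma_Q$ involves only the noise inside $Q$. It is at most $2(\mathbb E[\xi^2\mathbb I_{\{X\in Q\}}]/n)^{1/2}$, and it remains finite when the variance is infinite. The variation of $f$ within a cell contributes only to the second term of $\Psi_n$.

## IV. Performance Analysis

### A. Adaptation to the noise class

The contribution of scale $2^{-j}$ and the total over scales are

$$b_j=\min\big\{2^{-\kappa j},\ 2^{-j}\omega(2^{jd}/n)\big\},\qquad r_n=\sum_{j\ge0}b_j.$$

All minimax lower bounds below assume

$$|\gamma|\le1/2,\qquad c_0\ge2,\qquad c_1\ge4d\,3^{d-1}.\tag{3}$$

The following is the main result.

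**Theorem 3** *For every noise class $\mathcal N$,*

$$\sup_{\mathcal D(\kappa,\mathcal N)}\mathbb E\,\mathcal E(\widehat S_n)\preceq r_n.$$

*Under (3), with infima over all estimators,*

$$\inf_{\widetilde S}\sup_{\mathcal D(\kappa,\mathcal N)}\mathbb E\,\mathcal E(\widetilde S)\succeq r_n,\qquad
\inf_{\widetilde S}\sup_{\mathcal D_{\rm BOX}(\kappa,\mathcal N)}\mathbb E\,\mathcal E(\widetilde S)\succeq\max_jb_j.$$

*The constants depend on neither $n$ nor $\mathcal N$.*

Thus $\widehat S_n$ is minimax on $\mathcal D$ for all noise classes at once. It is also minimax on $\mathcal D_{\rm BOX}$ whenever the series $r_n$ is comparable to its largest term. The ratio of the two is always $O(\log n)$, since $b_0\ge1/n$ and $b_j\le2^{-j}$.

**Corollary 4** *Let $\mathcal N$ be the mean-zero laws with $L^p$ norm at most $\sigma$, where $1<p\le\infty$. Put $q=\max\{2,p/(p-1)\}$ and suppose $0\le\sigma^q\le n$. With constants depending also on $p$,*

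$$r_n\asymp n^{-\frac{\kappa}{\kappa+d-1}}+
\begin{cases}
(\sigma^q/n)^{\frac{\kappa}{q(\kappa-1)+d}},&q<d,\\[2pt]
\sigma n^{-1/d}\log(en/\sigma^d),&q=d,\\[2pt]
\sigma n^{-1/q},&q>d,
\end{cases}$$

*where the second term is zero if $\sigma=0$. Under (3), this is the minimax rate on $\mathcal D$. It is also the minimax rate on $\mathcal D_{\rm BOX}$ if $q\ne d$.*

For $d\ge3$, a finite variance therefore gives (1) without its logarithm. As $\sigma$ decreases, the rate improves to $n^{-\kappa/(\kappa+d-1)}$, which is polynomially faster than (1) for $\kappa>1$. For $\kappa=1$ and $d\ge3$, the rate $n^{-1/d}$ survives infinite variance as long as $p>d/(d-1)$.

### B. The planar case

For $d=2$ and bounded noise, Corollary 4 gives $n^{-1/2}\log n$, which exceeds (1). However, (1) is incorrect in this dimension. The penalties of the roughly $\log n$ scales are then all of the same size, so their sum is not comparable to the last of them. The next result shows that the estimator of [1] does incur this extra factor.

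**Proposition 5** *Let $d=2$, $\gamma=0$ and $c_1\ge3$. Let $\widehat T_n$ be the estimator of [1, Thm. 6], with any resolution. For all large $n$, some noiseless distribution in $\mathcal D_{\rm BOX}$ satisfies*

$$\mathbb E\,\mathcal E(\widehat T_n)\succeq n^{-1/2}(\log n)^{3/2}.$$

Hence (2) improves on the worst-case risk of that estimator in the plane as well.

## V. Related Level Set Estimation Problems

### A. Simultaneous extraction of all level sets

A contour map requires nested sets. The method of [1, Sec. V-B] controls the average risk over finitely many preset levels. We construct one function $\widehat f$ with a separate guarantee at every level.

Let $n'=\lfloor n/2\rfloor$ and $B=\max\{1,\max_{t>n'}|Y_t|\}$. For $t\le n'$, let $\widetilde Y_t$ be $Y_t$ clipped to $[-B,B]$. Run the algorithm of Section III on the first $n'$ unclipped observations at each level $\gamma_k=-1+k/n$, $1\le k\le2n$. Denote its root forecasts by $u_{t,k}$.

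For $0\le i\le I=\lceil\log_2n\rceil$, set $\eta_i=2^{-i}/(4B)$ and initialize weights $W_{k,i}=1$. At time $t$, put $\pi_k=\sum_i\eta_iW_{k,i}$. Let $(v_{t,k}(x))_k$ be the vector of the form $(1,\dots,1,\theta,0,\dots,0)$, with $\theta\in[0,1]$, for which

$$\sum_k\pi_kv_{t,k}(x)=\sum_k\pi_ku_{t,k}(x).\tag{4}$$

Then update

$$W_{k,i}\leftarrow W_{k,i}(1+\eta_is_{t,k}),\qquad s_{t,k}=(\widetilde Y_t-\gamma_k)(u_{t,k}-v_{t,k})(X_t).$$

Finally, let $\widehat f(x)$ be the largest $\gamma_k$ with $\sum_{t\le n'}v_{t,k}(x)\ge n'/2$, or $-1$ if there is none.

**Theorem 6** *Suppose the conditional noise laws lie in $\mathcal N$. For every $\gamma\in[-1,1]$,*

$$\mathbb E\,\mathcal E_\gamma(\{\widehat f\ge\gamma\})\preceq\min_{T\in\mathcal T_M}\{\mathcal E_\gamma(T)+\Psi_n(T)\}+\omega(1/n)\log n.$$

*At each level where conditions 1–3 hold, the right side is $\preceq r_n+\omega(1/n)\log n$, with the value of $\kappa$ belonging to that level.*

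In Corollary 4, the last term is absorbed by $r_n$ whenever $q\le d$ and $\sigma$ is bounded. This includes finite variance in every dimension $d\ge2$. In these cases, thresholding a single function estimate is minimax on $\mathcal D$ at every level.

### B. Noise with sharp endpoints

The shape of the noise can improve the exponent even when its variance is fixed. Let $1\le q<2$ and $\beta>0$ be known. Suppose each conditional noise law has a density supported on $[-\beta,\beta]$ and satisfying

$$c_3^{-1}(\beta-|w|)^{q-1}\le\varphi_x(w)\le c_3(\beta-|w|)^{q-1},\qquad |w|<\beta.\tag{5}$$

Symmetric beta laws are examples, and $q=1$ includes uniform noise. We run (2) with

$$Z_t=\operatorname{sign}(Y_t-\gamma)\,(|Y_t-\gamma|-\beta)^{1-q}\,\mathbb I_{\{|Y_t-\gamma|>\beta\}}.$$

**Theorem 7** *Under conditions 1–3 and (5), with constants depending also on $q,\beta,c_3$,*

$$\mathbb E\,\mathcal E(\widehat S_n)\preceq n^{-\kappa/(q(\kappa-1)+d)}.$$

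*Under (3), this rate is minimax. The lower bound holds with the boundary condition of [1], a uniform design, and independent noise with density proportional to $(\beta^2-w^2)_+^{q-1}$ on $(-\beta,\beta)$.*

For uniform noise and $d=\kappa=2$, the rate is $n^{-2/3}$, compared with the exponent $1/2$ in (1).

## VI. Computation

Each observation lies in $(1+\log_2M)^d$ rectangles, and each update costs $O(d)$. The rate bounds use only trees that halve the coordinates in cyclic order. They therefore remain valid if each rectangle keeps only the corresponding splitting expert. For fixed $d$, training then costs $O(n\log n)$.

In this version, the average in (2) equals $\sum_{Q\ni x}c_Q$. Here $c_Q$ is the time average of the weight of expert $1$ at $Q$, multiplied by the splitting weights of its ancestors. The weights at $Q$ change only when an observation falls in $Q$, so one pass down the tree gives all the $c_Q$ in $O(n\log n)$ operations. Training the estimator of Section V-A takes $O(n^2\log n)$ operations.

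## VII. Conclusions

One modulus of the noise class determines the minimax risk on $\mathcal D$, and one estimator attains that risk for every noise class. Several questions remain open here. In critical cases such as $q=d$, our bounds on the smaller class $\mathcal D_{\rm BOX}$ differ by a logarithm. Theorem 6 may lose a logarithm when $q>d$, and Theorem 7 requires the endpoint parameters to be known. All our upper bounds are in expectation.

## VIII. Proofs of Lemmas and Theorems

**Proof of Lemma 1** Drop $Q$ from the notation. Let $L_\tau(G)=\tau\log\sum_ke^{G_k/\tau}$ and $L_0(G)=\max_kG_k$. This is the maximum of $\langle w,G\rangle+\tau\,\mathrm{Entropy}(w)$ over probability vectors $w$. Hence, for $\tau'\ge\tau$,

$$\max_kG_k\le L_{\tau'}(G)\le L_\tau(G)+(\tau'-\tau)\log(d+2).$$

Consider one update, with expert values $e\in[0,1]^{K}$, $K\le d+2$. Put $m=|u-\mathbb I_{\{Z>0\}}|$. We claim that

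$$L_\tau(G+Ze)-L_\tau(G)-Zu\le h_\tau(Z)\,m.$$

The left side is always at most $Z_+-Zu=|Z|m$. If $\tau>0$ and $|Z|\le\tau$, it equals $\tau\log\sum_kw_ke^{Z(e_k-u)/\tau}$. Since $e^y\le1+y+y^2$ for $|y|\le1$, it is then at most

$$\frac{Z^2}{\tau}\sum_kw_k(e_k-u)^2\le\frac{Z^2}\tau u(1-u)\le\frac{Z^2}{\tau}m.$$

This proves the claim. Each update therefore raises $L_\tau(G)$ by at most $Zu$ plus $\ell$ times the increase in $\tau$. Summing gives the first assertion.

For the second, consider the last update that starts with $\tau<B$. It ends with $\tau\le B+|Z|m\le2B+h_B(Z)m$. Each later increment is at most $h_B(Z)m$, because $h_\tau$ is nonincreasing in $\tau$. ∎

**Proof of Theorem 2** Let $u^*=\mathbb I_{S^*}$ and $g(x)=\mathbb E[Z\mid X=x]$. The first step uses only that $Z$ is integrable, with $g\ge0$ on $S^*$ and $g\le0$ elsewhere. Define

$$\mathcal E^g(S)=\int_{S\Delta S^*}|g|\,d\mathbb P_X,\qquad D_Q=\sum_t\mathbb E\int_Q|g|\,|u_{t,Q}-u^*|\,d\mathbb P_X.$$

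Any $[0,1]$-valued function $e$ independent of $(X_t,Y_t)$ satisfies

$$\mathbb E\big[Z_t(u^*-e)(X_t)\mathbb I_{\{X_t\in Q\}}\big]=\mathbb E\int_Q|g|\,|e-u^*|\,d\mathbb P_X.\tag{6}$$

Fix $T\in\mathcal T_M$ and take expectations in Lemma 1. For an internal node with children $Q',Q''$, the splitting expert gives

$$D_Q\le D_{Q'}+D_{Q''}+\ell\,\mathbb E\tau_Q.$$

For a leaf, the constant expert equal to its label gives

$$D_Q\le n\int_{Q\cap(T\Delta S^*)}|g|\,d\mathbb P_X+\ell\,\mathbb E\tau_Q.$$

Let $F$ be the maximum over $i$ of the sum of $D_Q$ over the nodes of $T$ at depth $i$. Iterating these inequalities down the tree gives the first bound in

$$F\le n\,\mathcal E^g(T)+\ell\sum_{Q\in T}\mathbb E\tau_Q,\qquad \mathbb E\,\mathcal E^g(\widehat S_n)\le\frac{2F}n.\tag{7}$$

The second holds because $|\mathbb I_{\widehat S_n}-u^*|\le\frac2n\sum_t|u_t-u^*|$ and $D_{[0,1]^d}\le F$.

Now take $Z=g+\xi$, where $g=f-\gamma$ and $|g|\le2$. For $u\in[0,1]$,

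$$h_B(Z)\,|u-\mathbb I_{\{Z>0\}}|\le2h_B(\xi)+\frac4B|g|\,|u-u^*|.$$

Indeed, if $\mathbb I_{\{Z>0\}}\ne u^*$, then $|Z|\le|\xi|$. Otherwise use $h_B(Z)\le2h_B(\xi)+2h_B(g)$ and $h_B(g)\le2|g|/B$. The former holds because $\sqrt{h_B}$ is increasing and concave on $[0,\infty)$ and vanishes at zero, so it is subadditive.

Lemma 1 now yields

$$\mathbb E\tau_Q\le2B+2n\,\mathbb E[h_B(\xi)\mathbb I_{\{X\in Q\}}]+4D_Q/B.$$

Choose $B=B_0+\sqrt{2D_Q}$ and take the infimum over $B_0>0$. This gives $\mathbb E\tau_Q\le2n\sigma_Q+6\sqrt{D_Q}$. Apply Cauchy–Schwarz at each depth in (7) to obtain

$$F\le n\mathcal E(T)+2\ell n\sum_Q\sigma_Q+6\ell\sqrt F\sum_i\sqrt{N_i}.$$

Since $F\le a+b\sqrt F$ implies $F\le2a+b^2$, we conclude that

$$F\le2n\,\mathcal E(T)+36\,\ell^2n\,\Psi_n(T).\tag{8}$$

Together with (7), this proves the theorem. ∎

**Proof of Theorem 3**

*Upper bound.* For $2^J\le M$, build a tree $T_J$ by dividing every split cube of side greater than $2^{-J}$ into its $2^d$ children, using $d$ rounds of halving. Give each unsplit leaf its almost everywhere correct label. Label the other leaves as in condition 3. Then $\mathcal E(T_J)\le c_22^{-\kappa J}$.

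For $j<J$, nodes at depths $jd<i\le(j+1)d$ lie in split cubes of side $2^{-j}$. They therefore satisfy

$$N_i\le2^dc_12^{j(d-1)},\qquad \mathbb P_X(Q)\le c_02^{-jd}.\tag{9}$$

The root satisfies these bounds with $j=0$.

Put $a_j=2^{-j}\omega(2^{jd}/n)$, and let $J$ be the first index with $a_J\ge2^{-\kappa J}$. Since $\omega(\epsilon)\ge\epsilon$ and $M^d\ge n$, we have $2^J\le M$. If $J=0$, then $r_n\ge1$ and the bound is trivial.

Otherwise, (9) gives $\sigma_Q\le c_02^{-jd}\omega(2^{jd}/n)$. Thus

$$\sum_{Q\in T_J}\sigma_Q\preceq\sum_{j<J}a_j,\qquad \frac1n\Big(\sum_i\sqrt{N_i}\Big)^2\preceq\frac{2^{(J-1)(d-1)}}n\le a_{J-1}.$$

It follows that $\mathcal E(T_J)+\Psi_n(T_J)\preceq2^{-\kappa J}+\sum_{j<J}a_j\le r_n$. Now apply Theorem 2.

*Two hypotheses on a cube.* The squared Hellinger distance means $\int(\sqrt{dP}-\sqrt{dP'})^2$. Take a cube $Q$ of volume $v$, put $\epsilon=1/(nv)$, and let $0<\mu\le\min\{1,\omega(\epsilon)\}/32$. We construct two specifications of $(X,Y)$ on $Q$ with these properties:

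- They share a constant design density at most one, and their noise laws lie in $\mathcal N$.
- The values of $f-\gamma$ are opposite constants of size at most $1/2$, and $\int_Q|f-\gamma|\,d\mathbb P_X=\mu v$.
- Their squared Hellinger distance on $Q\times\mathbb R$ is at most $1/(4n)$.

If $\omega(\epsilon)<2\epsilon$, use design density $2\mu$ and $Y=\gamma\pm1/2$. The squared distance is $4\mu v\le1/(4n)$.

Otherwise, use design density one and put $B=\omega(\epsilon)/(2\epsilon)\ge1$. The definition of $\omega$ gives $H(B)\ge\omega(\epsilon)/2$. Choose $W$ with law in $\mathcal N$ and $\mathbb Eh_B(W)\ge\omega(\epsilon)/4$. Set

$$s=\frac{2\mu}{\mathbb Eh_B(W)}\le\frac14,\qquad \chi=\min\{|W|/B,1\}.$$

Let $Y=\gamma+\zeta|W|/2$, where $\zeta\in\{-1,1\}$ has conditional mean $\pm s\chi$ given $W$. Since $\chi|W|=h_B(W)$, the mean of $Y-\gamma$ is $\pm\mu$. The centered noise has magnitude at most $(|W|+\mathbb E|W|)/2$. By convexity and Jensen's inequality, its law lies in $\mathcal N$.

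Random signs with means $\pm a$ have squared Hellinger distance $2-2\sqrt{1-a^2}\le2a^2$. Using $\chi^2\le h_B(W)/B$, the squared distance on $Q\times\mathbb R$ is at most

$$2vs^2\,\mathbb Eh_B(W)/B=4vs\mu/B\le v\epsilon/16<1/(4n).$$

*Combining the scales.* Let $\mathcal J\subset\{2,3,\dots\}$ be finite and put $c=\min\{1/32,c_2\}$. For $j\in\mathcal J$, tile the slab

$$A_j=\{x:2^{-j}\le x_d<2^{1-j}\}$$

by dyadic cubes of side $2^{-j}$. On each cube use either of the two hypotheses with $\mu=c2^jb_j$. Outside these slabs, set $Y=f=\gamma+1/2$. Spread the remaining design mass uniformly on $\{x_d\ge1/2\}$.

The design density is at most two. A split cube of side $2^{-i}$ must lie in the bottom layer $\{x_d<2^{-i}\}$, which has $2^{i(d-1)}$ cubes. Labelling all other cubes correctly leaves excess risk at most $c\sum_{j>i}b_j\le c_22^{-\kappa i}$. Every choice of hypotheses therefore belongs to $\mathcal D(\kappa,\mathcal N)$.

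We apply Assouad's argument [19]. Changing the hypothesis on one cube changes the law of the sample by at most $1/4$ in squared Hellinger distance, hence by at most $1/2$ in total variation. If an estimator includes a fraction $\alpha$ of that cube, its losses there are $\mu v(1-\alpha)$ and $\mu v\alpha$. Their expectations under the two hypotheses average to at least $\mu v/4$. Averaging over all choices and summing over cubes gives the lower bound

$$\frac c4\sum_{j\in\mathcal J}b_j.$$

Let $\mathcal J$ increase to $\{2,3,\dots\}$. Since $b_{j+1}\ge2^{-\kappa}b_j$, omitting $b_0$ and $b_1$ costs only a constant. This proves the bound on $\mathcal D$.

For $\mathcal D_{\rm BOX}$, take $\mathcal J=\{j\}$. The boundary lies in the faces of the cubes tiling $A_j$. If $m\le2^j$, it meets at most $3m^{d-1}$ grid cells. If $m>2^j$, each of the $2d\,2^{j(d-1)}$ faces meets at most $2(3m2^{-j})^{d-1}$ cells. By (3), these distributions lie in $\mathcal D_{\rm BOX}$. Maximizing over $j$ completes the proof. ∎

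**Proof of Corollary 4** We first show that $\omega(\epsilon)\asymp\epsilon+\sigma\epsilon^{1/q}$ for $\epsilon\le1$. With $p'=\min\{p,2\}$, we have $H(B)\le\sigma^{p'}B^{1-p'}$. The choice $B=1+\sigma\epsilon^{-1/p'}$ gives the upper bound.

For the lower bound with $p\le2$, place mass $\epsilon/2$ at each of $\pm R$, where $R=\sigma\epsilon^{-1/p}$, and the rest at zero. Then $B\epsilon+H(B)\ge\epsilon(B+h_B(R))\ge\epsilon R$. For $p\ge2$, use the symmetric law on $\pm\sigma$, for which $B\epsilon+h_B(\sigma)\ge\sigma\sqrt\epsilon$. Recall also that $\omega(\epsilon)\ge\epsilon$.

When $2^{jd}>n$, we have $b_j=2^{-\kappa j}$. Hence, for all $j$,

$$b_j\asymp\min\{2^{-\kappa j},2^{j(d-1)}/n\}+\min\{2^{-\kappa j},\sigma n^{-1/q}2^{j(d/q-1)}\}.$$

If $q\ne d$, both sequences decay geometrically away from their largest terms, and those terms have the stated orders. If $q=d$, the second sequence equals $\sigma n^{-1/d}$ for order $\log(en/\sigma^d)$ indices and then decays geometrically. ∎

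**Proof of Proposition 5** We first recall the facts needed from [1], with $A=1$ and $\gamma=0$. Put $\mathcal R(S)=-\frac12\mathbb E[Y(2\mathbb I_S(X)-1)]$, so that $\mathcal E(S)=\mathcal R(S)-\mathcal R(S^*)$. Let $\widehat{\mathcal R}_n$ be its empirical version.

The estimator $\widehat T_n$ minimizes $\widehat{\mathcal R}_n+\Phi_n$. The penalty $\Phi_n$, defined in [1, Eq. (11)] with $\delta=1/n$, depends only on the $X_t$. On a one-leaf tree it is $O(\sqrt{\log n/n})$. By [1, Lemma 3 and Thm. 4], if $|Y|\le1$, then with probability at least $1-3/n$ all trees satisfy

$$\mathcal R(T)\le\widehat{\mathcal R}_n(T)+\Phi_n(T),\qquad \Phi_n(T)\ge\sum_{L\text{ leaf of }T}\sqrt{8\,\mathbb P_X(L)\log n/n}.\tag{10}$$

Take a uniform design and $Y=f(X)$, where

$$f(x)=\varepsilon\,\frac{\mathbb I_{\{|x_2-x_1|\ge\rho\}}}{x_2-x_1},\qquad\varepsilon=\frac14\sqrt{\frac{\log n}n},\qquad\rho=n^{-1/(4\kappa)}.$$

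For large $n$, we have $|f|\le1/4$ and

$$\int|f|=2\varepsilon\int_\rho^1\frac{1-s}s\,ds\asymp\varepsilon\log n.$$

The boundary of $S^*$ is a line of slope one, which meets at most $3m$ grid cells. On a square of side at most $\rho$, the function $f$ cannot take both signs on sets of positive measure, so the error in condition 3 is zero at those scales. At coarser scales it is at most $\int|f|=o(\rho^\kappa)$. Thus the distribution lies in $\mathcal D_{\rm BOX}$.

The Fourier transform of $\mathbb I_{\{|s|\ge\rho\}}/s$ has modulus at most $2\sup_{a\ge0}|\int_a^\infty\sin y\,dy/y|=\pi$. By Plancherel's theorem, $|\int_Lf|\le\pi\varepsilon\sqrt{\lambda(L)}$ for every rectangle $L$.

Apply (10) to the response $4Y$, which leaves the penalty unchanged. On the resulting event, every tree satisfies

$$|\mathcal R(T)|\le\Phi_n(T)/4,\qquad \widehat{\mathcal R}_n(T)\ge\mathcal R(T)-\Phi_n(T)/4.$$

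The objective is therefore at least $\Phi_n(T)/2$. One of the two one-leaf trees has $\widehat{\mathcal R}_n\le0$, so $\Phi_n(\widehat T_n)=O(\varepsilon)$ and $|\mathcal R(\widehat T_n)|=O(\varepsilon)$. Since $\mathcal R(S^*)=-\frac12\int|f|$, we obtain $\mathcal E(\widehat T_n)\succeq\varepsilon\log n$ with probability at least $1-3/n$. ∎

**Proof of Theorem 6** We have $|\eta_is_{t,k}|\le1/2$, so the weights stay positive. Let $k_*$ be the position of $\theta$ in $v_t(X_t)$. By (4),

$$\sum_k\pi_ks_{t,k}=\sum_k\pi_k(\gamma_{k_*}-\gamma_k)(u_{t,k}-v_{t,k})(X_t)\le0,$$

because each term of the second sum is nonpositive. The total weight thus never exceeds its initial value $e^\Lambda$, where $\Lambda=\log(2n(I+1))\ge1$.

Fix $k$ and put $V=\sum_ts_{t,k}^2\le4B^2n$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, every $i$ satisfies $\sum_ts_{t,k}\le\Lambda/\eta_i+\eta_iV$. Choose $i$ so that $1/\eta_i$ lies between $\max\{4B,\sqrt{V/\Lambda}\}$ and twice that number. Then

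$$\sum_ts_{t,k}\le8\Lambda B+3\sqrt{\Lambda V}.\tag{11}$$

Let $\Xi=\mathbb E(\sum_{t\le n}\xi_t^2)^{1/2}$. Both $\mathbb EB$ and $\mathbb E\max_{t\le n}|Y_t|$ are at most $1+\Xi$. Clipping changes $Y_t$ only when $|Y_t|$ exceeds all $n-n'$ reserved magnitudes. By exchangeability,

$$\sum_{t\le n'}\mathbb E|Y_t-\widetilde Y_t|\le\frac{n'}{n-n'+1}(1+\Xi)\le1+\Xi.$$

At level $\gamma_k$, put $g=f-\gamma_k$ and $u^*=\mathbb I_{\{g\ge0\}}$. Define

$$D^u=\sum_{t\le n'}\mathbb E\int|g|\,|u_{t,k}-u^*|\,d\mathbb P_X,$$

and define $D^v$ likewise. Since $|f|\le B$, we have $|\widetilde Y_t-f(X_t)|\le|\xi_t|$. Also $g^2(u-v)^2\le2|g|(|u-u^*|+|v-u^*|)$. The inequalities of Minkowski and Jensen give

$$\mathbb E\sqrt V\le\Xi+\sqrt{2(D^u+D^v)}.$$

Both forecasts are independent of $(X_t,Y_t)$. Combining (6), (11) and the clipping bound yields

$$D^v-D^u\le12\Lambda(1+\Xi)+3\sqrt{2\Lambda(D^u+D^v)}.$$

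The last term is at most $9\Lambda+(D^u+D^v)/2$. Hence

$$D^v\le3D^u+42\Lambda(1+\Xi).\tag{12}$$

For any $B'\ge1$, separating the terms with $|\xi_t|\le B'$ from the others gives

$$\Big(\sum_t\xi_t^2\Big)^{1/2}\le\Big(B'\sum_th_{B'}(\xi_t)\Big)^{1/2}+\sum_th_{B'}(\xi_t)\le\frac{B'}2+\frac32\sum_th_{B'}(\xi_t).$$

Therefore $1+\Xi\le3n\,\omega(1/n)$. Since $n\Psi_n(T)$ is nondecreasing in $n$, (8) gives $D^u\le2n\mathcal E_{\gamma_k}(T)+36\ell^2n\Psi_n(T)$ for every $T$.

The forecasts $v_{t,k}$ are nonincreasing in $k$. For $\gamma_k-1/n<\gamma\le\gamma_k$, the set $\{\widehat f\ge\gamma\}$ is therefore $\{\sum_tv_{t,k}\ge n'/2\}$. Its expected excess risk at level $\gamma_k$ is at most $2D^v/n'$. Moreover,

$$\mathcal E_\gamma(S)=\int_S(\gamma-f)_+\,d\mathbb P_X+\int_{S^c}(f-\gamma)_+\,d\mathbb P_X$$

is 1-Lipschitz in $\gamma$. Passing between $\gamma_k$ and $\gamma$ costs $O(1/n)$, so (12) proves the first assertion. At $\gamma=-1$ the loss is zero.

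For the second assertion, use the tree $T_J$ from the proof of Theorem 3. If $J=0$, a one-leaf tree has $\mathcal E_\gamma(T)+\Psi_n(T)\le2r_n+2\omega(1/n)$, which suffices. ∎

**Proof of Theorem 7** Whenever $Z\ne0$, it has the sign of $f(X)-\gamma$. Condition on $X=x$ and put $\delta=|f(x)-\gamma|\le2$. By (5), the overshoot $|Y-\gamma|-\beta$ is positive with probability $\succeq\delta^q$. It is at most $\delta$, and its density on $(0,\delta)$ is at most $c_3\delta^{q-1}$.

Fix $s\in(0,1]$ with $(q-1)(1+s)<1$, and put $\theta=s(q-1)<1$. Integrating the powers of the overshoot, and using $|Z|\ge\delta^{1-q}$ when $Z\ne0$, we get

$$|g(x)|=\mathbb E[|Z|\mid X=x]\asymp\delta,\qquad\mathbb E[|Z|^{1+s}\mid X=x]\preceq\delta^{1-\theta}.$$

Thus $\mathcal E^g\asymp\mathcal E$, and (7) applies.

We have $h_B(z)\le B^{-s}|z|^{1+s}$, and $\mathbb I_{\{Z>0\}}=u^*$ whenever $Z\ne0$. Lemma 1 and Hölder's inequality give

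$$\mathbb E\tau_Q\preceq B+B^{-s}D_Q^{1-\theta}(n\mathbb P_X(Q))^\theta.$$

Optimize over $B$ and put $\alpha=sq/(1+s)\in(0,1)$. This yields

$$\mathbb E\tau_Q\preceq D_Q^{1-\alpha}\big[(n\mathbb P_X(Q))^{1-1/q}\big]^\alpha.$$

Use the tree $T_J$. By (9), the bracketed quantities at any one depth belonging to scale $j$ sum to at most a constant times $K_j=n^{1-1/q}2^{j(d/q-1)}$. This sequence grows geometrically because $q<d$. Hölder's inequality at each depth turns (7) into

$$F\preceq n2^{-\kappa J}+F^{1-\alpha}K_J^\alpha.$$

Young's inequality gives $F\preceq n2^{-\kappa J}+K_J$. The choice $J=\lfloor\log_2n/(q(\kappa-1)+d)\rfloor$ has $2^J\le M$ and proves the upper bound.

For the lower bound, we use a classical estimate for nonregular location families [20]. For $\mu\le\beta/4$, the shifts of the stated beta density by $\pm\mu$ have squared Hellinger distance $O(\mu^q)$. Indeed, both give mass $O(\mu^q)$ to $\{|w|>\beta-2\mu\}$. Elsewhere, the mean value theorem bounds the squared difference of their square roots by $O(\mu^2(\beta-|w|)^{q-3})$, whose integral is $O(\mu^q)$.

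Take a uniform design, $j=J+2$ and $\mu=c2^{-(\kappa-1)j}$. Set $f=\gamma\pm\mu$ on the cubes of $A_j$ and $f=\gamma+1/2$ elsewhere. For small enough $c$, the conditions of [1] on the boundary and the approximation error hold as in the proof of Theorem 3. Changing one sign has squared Hellinger distance

$$O(2^{-jd}\mu^q)=O(c^q/n),$$

which is at most $1/(4n)$ for small $c$. The same Assouad argument gives risk at least $c2^{-\kappa j}/4$, as required. ∎

## References

[1] R. M. Willett and R. D. Nowak, "Minimax optimal level set estimation," *IEEE Trans. Image Processing*, vol. 16, no. 12, 2007.

[2] C. Scott and R. Nowak, "Minimax-optimal classification with dyadic decision trees," *IEEE Trans. Information Theory*, vol. 52, no. 4, 2006.

[3] G. Blanchard, C. Schäfer, Y. Rozenholc, and K.-R. Müller, "Optimal dyadic decision trees," *Machine Learning*, vol. 66, 2007.

[4] P. Binev, A. Cohen, W. Dahmen, and R. DeVore, "Classification algorithms using adaptive partitioning," *Annals of Statistics*, vol. 42, no. 6, 2014.

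[5] Z. Xu, S. Ghosh, and Y. S. Tan, "On the statistical optimality of optimal decision trees," arXiv:2603.05340, 2026.

[6] E. Mammen and A. B. Tsybakov, "Smooth discrimination analysis," *Annals of Statistics*, vol. 27, no. 6, 1999.

[7] Q. Han, "Set structured global empirical risk minimizers are rate optimal in general dimensions," *Annals of Statistics*, vol. 49, no. 5, 2021.

[8] Q. Han and J. A. Wellner, "Convergence rates of least squares regression estimators with heavy-tailed errors," *Annals of Statistics*, vol. 47, no. 4, 2019.

[9] D. P. Helmbold and R. E. Schapire, "Predicting nearly as well as the best pruning of a decision tree," *Machine Learning*, vol. 27, 1997.

[10] N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz, "Algorithmic chaining and the role of partial feedback in online nonparametric learning," in *Proc. COLT*, 2017.

[11] P. Liautaud, P. Gaillard, and O. Wintenberger, "Minimax-optimal and locally-adaptive online nonparametric regression," arXiv:2410.03363, 2024.

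[12] S. de Rooij, T. van Erven, P. D. Grünwald, and W. M. Koolen, "Follow the leader if you can, hedge if you must," *J. Machine Learning Research*, vol. 15, 2014.

[13] N. Cesa-Bianchi, A. Conconi, and C. Gentile, "On the generalization ability of on-line learning algorithms," *IEEE Trans. Information Theory*, vol. 50, no. 9, 2004.

[14] Z. Liu, "Online convex optimization with heavy tails: Old algorithms, new regrets, and applications," arXiv:2508.07473, 2025.

[15] Y. Shibukawa and S. Ito, "Prediction with expert advice under heavy-tailed losses," arXiv:2610.14904, 2026.

[16] P. Okoroafor, R. Kleinberg, and M. P. Kim, "Near-optimal algorithms for omniprediction," arXiv:2501.17205, 2025.

[17] I. Gibbs and R. J. Tibshirani, "Sample-efficient omniprediction for proper losses," arXiv:2510.12769, 2025.

[18] P. Gaillard, G. Stoltz, and T. van Erven, "A second-order bound with excess losses," in *Proc. COLT*, 2014.

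[19] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[20] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*. Springer, 1981.
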